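# A Short Proof of a Corrected Optimality Theorem for Sequential Recurrence-Based Multidimensional Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krueger, Montúfar, Seiler, and Siegmund-Schultze stated that their sequential pointer code $\mathrm{SRU}_\phi$ compresses almost every realization of every finite-alphabet ergodic process on $\mathbb Z_{\ge0}^d$ to the entropy. We show that this is false for every $d$ and every threshold $\phi$, and give a short proof of the full statement after a change in the rule that selects the block size. For the unchanged algorithm and positive entropy, the same argument determines the lower and upper limits of the compression ratio.

*Index Terms:* universal code, Lempel-Ziv algorithm, recurrence, ergodic random field.

## I. Introduction

This paper concerns the optimality of sequential codes that parse multidimensional arrays into cubes.

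The Lempel-Ziv algorithm [2] describes each word of a parsing by a pointer to an earlier word and one further symbol. It applies to images after a scan along a space-filling curve [3]. The algorithm $\mathrm{SRU}_\phi$ of [1] needs no scan. It parses the array into cubes, and enlarges them whenever a $\phi$-fraction of the cubes of the current size hold repeated words. The main theorem of [1] (Theorem V.1 there) asserts that its code $C$ satisfies
$$\lim_{n\to\infty}\frac{|C(x^n)|}{n^d}=h\qquad\text{for $\mu$-almost every }x,\tag{1}$$
for every ergodic process $\mu$ with entropy rate $h$ and every $0<\phi<1$.

**This assertion is false, so it cannot be proved as stated.** For $d\ge2$ it fails on the constant array. In every dimension it also fails for a process of positive entropy. A thin constant layer can drive the block size far too high, after which the algorithm copies the data almost verbatim for a long time.

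We prove two results in its place.

- We keep the coding scheme and the geometry of the parsing, and change the choice of the block size. A rule that lets the size move in both directions gives (1) for all $d$, all $\phi$, and all ergodic processes. For $h>0$, it suffices to apply the original recurrence test to the whole array read so far.
- For the unchanged algorithm and $h>0$, we prove (1) along the values of $n$ at which the block size is increased. We also give a necessary and sufficient condition for convergence along all $n$.

Both results follow from two short lemmas and one formula, which expresses the code length by the number of blocks. We use no lemma of [1]. The typical sampling sets and packing lemma of [8] are not needed, and neither is the converse coding theorem.

Several ideas come from earlier work. The two lemmas are $d$-dimensional forms of the distinct-words and repeated-words theorems of Ornstein and Weiss [4]; see also Shields [5, Section II.4]. The second rests on the lower bound for recurrence distances in random fields [6], which we reprove by conditioning on the past, as Kontoyiannis [7] did for $d=1$. The observation that unmatched leading sub-words are distinct is from [1, Lemma V.7]. Shrinking block sizes are suggested, without analysis, at the end of [1], and our update is of the Robbins-Monro type [12].

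Section II fixes notation, and Section III proves the lemmas on words. Section IV defines the algorithms. Section V contains the optimality theorems and Section VI the counterexamples. Section VII closes with remarks.

## II. Settings

Let $\mathcal A$ be an alphabet of size $2\le A<\infty$. Logarithms have base $A$. Put $\Lambda_n=\{0,\dots,n-1\}^d$, $x^n=x(\Lambda_n)$, and $(\sigma_vx)(u)=x(u+v)$.

A *$k$-block* is a translate $v+\Lambda_k$. It has *size* $k$ and *volume* $k^d$, and it holds the *$k$-word* $(\sigma_vx)^k$. The *leading* $\ell$-sub-word of a word is its restriction to $\Lambda_\ell$. The total volume of a list of blocks counts overlaps with multiplicity.

Let $\mu$ be a stationary ergodic measure on $\mathcal A^{\mathbb Z^d_{\ge0}}$, identified with its stationary ergodic extension to $\mathcal A^{\mathbb Z^d}$. Its marginal on $\Lambda_k$ is $\mu^k$, and its entropy rate is $h=\lim k^{-d}H(\mu^k)\in[0,1]$. We use three classical facts.

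- **Ergodic theorem** (see [9]). For $f\in L^1(\mu)$, almost surely $n^{-d}\sum_{v\in\Lambda_n}f(\sigma_vx)\to\int f\,d\mu$.
- **Shannon-McMillan-Breiman theorem** [10], [9]. Almost surely $-k^{-d}\log\mu^k(x^k)\to h$.
- **Entropy given the past** [11]. Order $\mathbb Z^d$ lexicographically, and let $p(x)$ be the conditional probability of the symbol $x(0)$ given all $x(v)$ with $v<0$. Then $\int-\log p\,d\mu=h$. By reflection, the same holds for the reversed order.

Asymptotic notation may depend on $x$ and on all fixed parameters.

## III. Distinct and Repeated Words

Both lemmas use the following observation. Let $(E_k)$ be events of which almost surely only finitely many occur, and let $j_n\to\infty$. Call $v\in\Lambda_n$ *bad* if $\sigma_vx\in E_k$ for some $k\ge j_n$. Then, almost surely,
$$\#\{\text{bad sites in }\Lambda_n\}=o(n^d).\tag{2}$$
Indeed, by the ergodic theorem the upper limit of their proportion is at most $\mu(\bigcup_{k\ge j}E_k)$ for every $j$, and this tends to zero.

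To pass from sites to blocks, fix $0<\delta<1$ and write $k'=\lfloor(1-\delta)k\rfloor$. For $k'\ge1$, the *corner* of a $k$-block is the set of sites $v$ for which $v+\Lambda_{k'}$ lies in the block. It has between $\delta^dk^d$ and $k^d$ sites.

**Lemma III.1.** *Let $b>h$. Almost surely, the largest number of disjoint blocks in $\Lambda_n$ that hold distinct words and each have volume at most $b^{-1}\log n^d$ is $o(n^d/\log n)$.*

*Proof.* Choose $c>h$ and $\delta$ with $c+d\delta<b$. By the Shannon-McMillan-Breiman theorem, (2) applies to $E_k=\{\mu^k(x^k)<A^{-ck^d}\}$.

There are at most $2n^{d/2}$ words of volume at most $\frac12\log n^d$. We may therefore consider only larger blocks. Let $j_n$ be the value of $k'$ for the smallest $k$ with $k^d>\frac12\log n^d$.

Suppose that the corner of a $k$-block contains a site that is not bad. Its word is then determined by the relative position of that site, a $k'$-word of probability at least $A^{-ck'^d}$, and $k^d-k'^d$ further symbols. The number of such words is at most
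$$k^dA^{ck'^d+k^d-k'^d}\le A^{(c+d\delta+o(1))k^d}\le n^{d-\eta}$$
for a fixed $\eta>0$ and large $n$. There are $O(\log n)$ values of $k$, so these blocks are negligible.

The other blocks have entirely bad corners. By (2), their total volume is $o(n^d)$. Each has volume above $\frac12\log n^d$, so their number is $o(n^d/\log n)$. ∎

Call a block in $\Lambda_n$ *repeated* if its word also occurs at another position in $\Lambda_n$.

**Lemma III.2.** *Let $0<b<h$, and let $U_n(b)$ be the union of the repeated blocks in $\Lambda_n$ of volume at least $b^{-1}\log n^d$. Almost surely, $|U_n(b)|=o(n^d)$.*

*Proof.* Fix $b<c<c'<h$. Let $E_k$ be the event that $(\sigma_ux)^k=x^k$ for some $u\ne0$ with $\|u\|_\infty^d\le A^{ck^d}$. For $u<0$ we have
$$\int\prod_{v\in\Lambda_k}\frac{\mathbf 1\{x(v)=x(v+u)\}}{p(\sigma_vx)}\,d\mu\le1.$$
To see this, condition on the symbols preceding $v$. They determine $x(v+u)$ and all earlier factors, and the factor at $v$ has conditional expectation at most one.

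Hence the event that $(\sigma_ux)^k=x^k$ and $\prod_{v\in\Lambda_k}p(\sigma_vx)\le A^{-c'k^d}$ has probability at most $A^{-c'k^d}$. The sum of these bounds over all $k$ and the at most $3^dA^{ck^d}$ admissible $u$ is finite. By the ergodic theorem for $-\log p$, the inequality for the product holds eventually almost surely. The reversed order treats $u>0$ in the same way. By the Borel-Cantelli lemma, almost surely only finitely many $E_k$ occur.

Now put $k=\lceil(b^{-1}\log n^d)^{1/d}\rceil$, so that $U_n(b)$ is the union of the repeated $k$-blocks. Choose $\delta$ with $c(1-\delta)^d>b$, and take $j_n=k'$. For large $n$ we have $A^{ck'^d}\ge n^d$, so the corner of every repeated $k$-block is entirely bad.

Thus each site of $U_n(b)$ has at least $\delta^dk^d$ bad sites at sup-distance less than $k$. Each bad site is counted at most $(2k)^d$ times. Therefore $|U_n(b)|$ is at most $(2/\delta)^d$ times the number of bad sites, and (2) applies. ∎

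By monotonicity in $b$, both lemmas hold almost surely for all admissible $b$ at once.

## IV. Sequential Algorithms

### A. The Coding Algorithm

We use the code of [1]. Let $w_1,w_2,\dots$ be the parsed words and $k_1,k_2,\dots$ their sizes. Let $\ell_i\in\{0,\dots,k_i\}$ be the size of the largest leading sub-word of $w_i$ that is a leading sub-word of an earlier word. The code of $w_i$ consists of a pointer to that earlier word, the number $\ell_i$, and the remaining symbols, verbatim. The first $N$ words cost
$$\sum_{i\le N}\bigl(\log i+O(\log 2k_i)\bigr)+\sum_{i\le N}\bigl(k_i^d-\ell_i^d\bigr).\tag{3}$$
We call these sums the *pointer cost* and the *verbatim cost*. Charging $\log N$ for every pointer, as in the proof in [1], changes (3) by $O(N)$ and affects nothing below. Positions and sizes of blocks need not be sent, because the decoder can recompute them.

### B. The Parsing Algorithm

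Start with $m=0$. Given the parsed cube $\Lambda_m$ and a size $k$, put $q=\lfloor m/k\rfloor$. Cut the *shell* $\Lambda_{(q+1)k}\setminus\Lambda_{qk}$ regularly into $k$-blocks, list them lexicographically, and replace $m$ by $(q+1)k$. It remains to say how $k$ is chosen.

**Original rule** ($\mathrm{SRU}_\phi$, [1, Section IV-B, steps 0–5]). Start with $k=1$. After each shell, let $J$ be the fraction of the parsed $k$-blocks whose word occurs at least twice among them. If $J\ge\phi$, increase $k$ by one.

The code $C(x^n)$ consists of the codes of the $N=N(n)$ blocks in the shells contained in $\Lambda_n$, followed by a description of the remaining *rim*. If the next shell has block size $k$, the rim has width less than $k$. We use only that it costs $O(n^{d-1}(k+\log n))$. This holds for both treatments of the last iteration in [1], and for a verbatim copy.

A shell inside $\Lambda_n$ has at most $dn^{d-1}$ blocks and volume at most $dkn^{d-1}$. Call a block *clean* if it meets no earlier block. Clean blocks are pairwise disjoint. Other blocks occur only in the first shell after a change of size.

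### C. Two Corrected Rules

**Global rule.** Start with $k=1$. Before each shell, consider the $\lfloor m/k\rfloor^d$ blocks of the regular $k$-block parsing of all of $x^m$. Let $J$ be the fraction whose word occurs at least twice among them, with $J=0$ if there are no blocks. While $J\ge\phi$, increase $k$ by one and recompute $J$.

**Two-way rule.** Start with $\kappa_1=1$. In round $t=1,2,\dots$, parse shells of block size $k(t)=\max\{1,\lceil\kappa_t\rceil\}$ until $m\ge t^2$. Call a block *old* if $\ell_i=k_i$, and *new* otherwise. Let $J_t$ be the fraction of old blocks in the round, and set
$$\kappa_{t+1}=\kappa_t+J_t-\phi_t,\qquad \phi_t=\max\Bigl\{\phi,\;1-\frac{\log t}{k(t)^d}\Bigr\}.\tag{4}$$
Since $|\kappa_{t+1}-\kappa_t|\le1$, we have $k(t)\le t$. Round $t$ therefore ends with $m<t^2+t$, and no round is empty.

Both rules are sequential: the code of a parsed shell is never revised.

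## V. Optimality

**Theorem V.1.** *Let $d\ge1$, let $0<\phi<1$, and let $\mu$ be ergodic with entropy rate $h$. With the two-way rule, (1) holds. If $h>0$, it also holds with the global rule.*

Under the original rule, the shells of block size $k$ form *phase $k$*. As long as $J<\phi$, the phase has fewer than $A^{k^d}/(1-\phi)$ blocks, so it ends. Let $n_k$ be the value of $m$ at its end, with $n_0=0$. Define the current size $K_n$ by $n_{K_n-1}\le n<n_{K_n}$. For $h>0$, put
$$\tau_n=\frac{\log n^d}{h}.$$

**Theorem V.2.** *Let $d\ge1$, let $0<\phi<1$, and let $\mu$ be ergodic with $h>0$. With the original rule, almost surely $\rho:=\liminf_n\tau_n/K_n^d\le1$, and*
$$\lim_{k\to\infty}\frac{|C(x^{n_k})|}{n_k^d}=\liminf_{n\to\infty}\frac{|C(x^n)|}{n^d}=h,\qquad \limsup_{n\to\infty}\frac{|C(x^n)|}{n^d}=1-(1-h)\rho.$$
*In particular, for almost every $x$ the ratio converges to $h$ if and only if $h=1$ or $\rho=1$.*

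### A. Outline of the Proof

For $h>0$, the two lemmas show that a pointer typically costs $h\tau_n$ symbols and saves $\tau_n$ symbols. Proposition V.3 makes this precise. The theorems then reduce to checking which of the following properties the $N$ parsed blocks have.

- **(P1)** The clean blocks have total volume $n^d-o(n^d)$, the other blocks have total volume $o(n^d)$, and the rim costs $o(n^d)$.
- **(P2)** For every $b>h$, only $o(n^d/\log n)$ blocks have volume at most $b^{-1}\log n^d$.
- **(P3)** For every $0<b<h$, the blocks of volume at least $b^{-1}\log n^d$ have total volume $o(n^d)$.

### B. Formal Proof

Fix an $x$ for which both lemmas hold for all admissible $b$. The rest of this section is deterministic.

**Proposition V.3.** *Assume (P1) and (P2). Then $N\log n^d\le(h+o(1))n^d$, and the pointer cost is $N\log n^d+o(n^d)$. If $h>0$, the verbatim cost is $n^d-N\tau_n+o(n^d)$, so that*
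$$|C(x^n)|=n^d-(1-h)N\tau_n+o(n^d).\tag{5}$$
*In that case $|C(x^n)|/n^d\to h$ along every sequence of $n$ on which (P3) holds.*

*Proof.* For every $b>h$, (P1) and (P2) give $N\le(b+o(1))n^d/\log n^d$. This is the first claim. In particular $N=o(n^d)$, and hence $N\log(n^d/N)=o(n^d)$. The pointer cost now follows from
$$\sum_i\log i=N\log N+O(N),\qquad \sum_i\log 2k_i\le N\log\frac{4n^d}{N}.$$
The last bound uses concavity and $\sum_i k_i\le2n^d$.

Let $h>0$ and $0<\epsilon<1$, and put
$$r=\lfloor((1-\epsilon)\tau_n)^{1/d}\rfloor,\qquad R=\lceil((1+\epsilon)\tau_n)^{1/d}\rceil.$$
In the clean blocks with $\ell_i\ge R$, the matched leading sub-blocks are disjoint and repeated. By Lemma III.2 and (P1),
$$\sum_i\ell_i^d\le NR^d+o(n^d).$$

In the clean blocks with $\ell_i<r<k_i$, the leading $r$-sub-words are distinct, since of two equal ones the later would be matched. By Lemma III.1 there are $o(n^d/\log n)$ such blocks. The same bound holds for the blocks with $k_i\le r$, by (P2), and for the non-clean blocks with $k_i>r$, by (P1). All remaining blocks have $\ell_i\ge r$, so
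$$\sum_i\ell_i^d\ge Nr^d-o(n^d).$$
Since $N\tau_n=O(n^d)$ and $\epsilon$ is arbitrary, $\sum_i\ell_i^d=N\tau_n+o(n^d)$. With (P1), this gives the verbatim cost and (5).

Finally, (P1) and (P3) give $N\log n^d\ge(b-o(1))n^d$ for every $0<b<h$. Then $N\tau_n\sim n^d$, and (5) yields the last claim. ∎

*Proof of Theorem V.1 for the global rule.* Fix $0<\epsilon<1$ and let $m$ be large. For $k\le m$, the regular $k$-block parsing covers at least $(m/2)^d$ sites. By Lemma III.1, $J\ge\phi$ for all $k$ with $k^d\le(1-\epsilon)\tau_m$. By Lemma III.2, $J<\phi$ for all $k$ with $k^d\ge(1+\epsilon)\tau_m$. As $\tau_m$ increases to infinity, the size chosen at $m$ satisfies $k^d\sim\tau_m$.

This gives (P3). It also gives (P1), since the size changes $O(\log n)$ times and each shell has volume $O(n^{d-1}\log n)$. The shells with $m\le n/\log^2n$ contain $O(n^d/\log^2n)$ blocks, and all later blocks have volume $(1+o(1))\tau_n$. This gives (P2), and Proposition V.3 applies. ∎

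*Proof of Theorem V.1 for the two-way rule.* Write (4) as
$$\kappa_{t+1}-\kappa_t=\theta_t-\nu_t,\qquad \nu_t=1-J_t,\qquad\theta_t=\min\{1-\phi,\;k(t)^{-d}\log t\}.$$
Here $\nu_t$ is the fraction of new blocks. New blocks hold distinct words.

*Property (P1).* At most $A$ blocks of size one are new, so $\kappa_t\ge-A$. If $s<t$ and $\kappa_s>\sqrt t$, the step at time $s$ is at most $(\log t)/\sqrt t$. Hence $|\kappa_t|=O(\sqrt t\log t)$. Round $t$ therefore has volume $(2d+o(1))t^{2d-1}$, of which its first shell is a vanishing fraction.

Let $T$ be the number of rounds completed inside $\Lambda_n$. Then $n=T^2+O(T)$, and the unfinished round and the rim have volume $O(n^{d-1/2})$. This proves (P1), and shows that the unfinished round can be ignored.

*Three balance inequalities.* Put $\langle f\rangle=\sum_{t\le T}t^{2d-1}f_t$. Up to constant factors, this weights each round by its volume. Let $a=O(\log n)$ be a positive integer, and let $g(\kappa)$ be one of $\kappa$, $\min\{\kappa,a+1\}$, and $\max\{\kappa,a+1\}$. Summation by parts gives
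$$\bigl|\langle g(\kappa_{t+1})-g(\kappa_t)\rangle\bigr|\le2T^{2d-1}\max_{t\le T+1}|g(\kappa_t)|=O(n^{d-1/5}).$$

The steps of $\kappa$ have modulus at most one. So the increment of the minimum equals $\theta_t-\nu_t$ if $k(t)\le a$, vanishes if $k(t)>a+2$, and is always at least $-\nu_t$. The increment of the maximum vanishes if $k(t)\le a$, is at most $J_t-\phi$ if $k(t)>a+2$, and is always at most $J_t$. The three choices of $g$ thus give
$$\langle\nu\rangle\le\langle\theta\rangle+O(n^{d-1/5}),\tag{6}$$
$$\langle\theta\,\mathbf 1_{k\le a}\rangle\le\langle\nu\,\mathbf 1_{k\le a+2}\rangle+O(n^{d-1/5}),\tag{7}$$
$$\phi\,\langle\mathbf 1_{k>a+2}\rangle\le\langle J\,\mathbf 1_{k>a}\rangle+O(n^{d-1/5}).\tag{8}$$

*Property (P2).* Let $b>h$ and $a=\lfloor(b^{-1}\log n^d)^{1/d}\rfloor$. The rounds $t<\sqrt T$ have total volume $O(n^{d/2})$. In the other rounds with $k(t)\le a$, the number $\theta_t$ is bounded away from zero. By (7), the total volume of the blocks of size at most $a$ is therefore
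$$O\bigl(\text{total volume of the new blocks of size at most }a+2\bigr)+O(n^{d-1/5}).$$
This is $o(n^d)$, by (P1) and Lemma III.1 with a slightly smaller $b$.

For $b=2$ it is even $O(n^{d-1/5})$, since there are then only $n^{d/2+o(1)}$ words of size at most $a+2$. Thus $O(n^{d-1/5})$ blocks have volume at most $\frac12\log n^d$, and $o(n^d/\log n)$ have volume between this value and $b^{-1}\log n^d$. This proves (P2).

*The case $h>0$.* Take $a=\lceil(b^{-1}\log n^d)^{1/d}\rceil$ with $0<b<h$. Clean old blocks of size above $a$ lie in $U_n(b)$. By Lemma III.2 and (P1), the right side of (8) is $o(n^d)$. As $b<h$ is arbitrary, (P3) holds, and Proposition V.3 gives (1).

*The case $h=0$.* By Proposition V.3, $N\log n=o(n^d)$ and the pointer cost is $o(n^d)$. The verbatim cost is at most the total volume of the new blocks, which is $O(\langle\nu\rangle)$. Since $\theta_t\le k(t)^{-d}\log n$, we have $\langle\theta\rangle=O(N\log n)$. By (6), the verbatim cost is $o(n^d)$ as well. ∎

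*Proof of Theorem V.2.* We verify (P1) and (P2) for all $n$, and (P3) along $(n_k)$.

*Part one: small blocks.* Let $b>h$, and consider the $O(\log n)$ phases with $k^d\le b^{-1}\log n^d$. From each, remove its last shell inside $\Lambda_n$. What remains has $J<\phi$, so at least a $(1-\phi)$-fraction of its blocks hold distinct words. Outside the first shells, all these blocks are clean. The first and last shells contain $O(n^{d-1}\log n)$ blocks altogether, so Lemma III.1 gives (P2).

*Part two: large blocks in completed phases.* Let $0<b<h$ and $R=\lceil(b^{-1}\log n^d)^{1/d}\rceil$. Let $L_k$ be the region parsed in phase $k$. For $R\le k<K_n$, the phase has ended, so $|L_k\cap U_n(b)|\ge\phi|L_k|$.

Each $L_k$ is defined by an interval of values of $\|v\|_\infty$. A minimal subfamily with the same union therefore covers no site more than twice. By Lemma III.2,
$$\Bigl|\bigcup_{R\le k<K_n}L_k\Bigr|\le\frac2\phi\,|U_n(b)|=o(n^d).\tag{9}$$

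*Part three: overlaps.* The first shells and the rim have total volume $O(K_n^2n^{d-1})$. For (P1) it therefore suffices to show $k^2=o(n_k)$.

Suppose instead that $n_k\le jk^2$ for a fixed integer $j$ and infinitely many $k$, and take $n=n_k$. By (9), $n_R=n-o(n)$. Consider the integers $i$ with
$$j+\tfrac13\le n/i^2\le j+\tfrac23.$$
Both their size and their number are of order $\sqrt n$, and they satisfy $R<i<k$ for large $n$. In particular, $n_i=n-o(n)$ uniformly. Since $n_i$ is a multiple of $i$,
$$\frac{n_{i+1}-n_i}{i+1}-\frac{n_i}{i(i+1)}=\frac{n_{i+1}}{i+1}-\frac{n_i}{i}\in\mathbb Z.$$
The second term on the left is $n/i^2+o(1)$, so its fractional part is at least $1/4$. The first term is positive, so $n_{i+1}-n_i\ge i/4$. Summing over these $i$ shows that $n-n_R$ is at least a constant multiple of $n$, a contradiction.

*Part four: the limits.* Proposition V.3 now gives (5) and $N\tau_n\le(1+o(1))n^d$. By (9) and (P1), property (P3) holds along $(n_k)$. This proves the two equalities with $h$.

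For the upper limit, it suffices by (5) to show
$$\liminf_n N(n)\tau_n/n^d=\rho.\tag{10}$$
By (P1), $NK_n^d\ge n^d-o(n^d)$. Hence the left side of (10) is at least $\rho$, and $\rho\le1$. Conversely, fix an integer $M$. All blocks after the first $N(n)$ have size at least $K_n$, and $\tau_{Mn}\sim\tau_n$. Thus
$$\frac{N(Mn)\,\tau_{Mn}}{(Mn)^d}\le M^{-d}+\frac{\tau_n}{K_n^d}+o(1).$$
Taking the lower limit and letting $M\to\infty$ proves (10). ∎

## VI. Counterexamples

Both examples bound the verbatim cost alone. No other encoding of pointers or descriptors can therefore restore (1) for the original rule.

**Theorem VI.1.** *Use the original rule with any $0<\phi<1$.*

*(a) If $d\ge2$, the constant process has $h=0$ and $\limsup_n|C(x^n)|/n^d\ge2^{-d}$.*

*(b) For every $d\ge1$ there is an ergodic process with $0<h<1$ for which $\limsup_n|C(x^n)|/n^d=1$ almost surely.*

*Proof of (a).* The first phase ends at $n_1=2$. If $k\ge2$ and $n_{k-1}=2k-2$, the next shell is $\Lambda_{2k}\setminus\Lambda_k$. It holds $2^d-1\ge3$ equal words, so $J=1$ and $n_k=2k$. The first $k$-block needs $k^d-(k-1)^d$ verbatim symbols. Summing over the phases gives $|C(x^{2k})|\ge k^d$. ∎

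*Proof of (b).* We erase rare slabs from an array of fair bits.

*The process.* Put $W_j=2^{2^j}$. Let $\xi_{a,s}$, for $1\le a\le d$ and $s\in\mathbb Z$, be independent copies of a variable $\xi$ with
$$\Pr(\xi=jW_j)=\frac1{j^3W_j}\qquad(j\ge2),$$
and $\xi=0$ otherwise. Then $\mathbb E\xi=\sum_{j\ge2}j^{-2}<1$. Independently, let $y$ be an array of independent fair bits. Set $x(v)=0$ if $s\le v_a<s+\xi_{a,s}$ for some $a,s$, and $x(v)=y(v)$ otherwise.

The lattice shifts the $d$ sequences $\xi_{a,\cdot}$ separately, and this action is ergodic. Its product with the mixing process $y$ is ergodic, and so is the factor $x$. A site escapes erasure with probability at least $(1-\mathbb E\xi)^d$, and conditioning on the erasures gives $h\ge(1-\mathbb E\xi)^d\log2>0$. Also $h\le H(x(0))<\log2\le1$.

By Theorem V.2 it suffices to prove $\rho=0$ almost surely. By (10) and Proposition V.3, the verbatim cost per site then also has upper limit one. So it suffices to show that, for every integer $D$, the event
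$$\Omega=\{K_n^d\le D\log n\text{ for all }n\ge2\}$$
is null. Phase $k$ has at most $A^{k^d}/(1-\phi)+1$ shells. On $\Omega$, the phase in progress at any $n\ge2$ therefore ends by $n^{D'}$, for a deterministic constant $D'$.

*Trials.* Fix a large $j$ and write $W=W_j$. Let $t_0=0$, and let $t_{i+1}$ be the first phase end at or after $t_i+W$. These are finite stopping times for $\mathcal F_t=\sigma(y;\ \xi_{a,s},\,s<t)$, because $\mathcal F_t$ determines $x^t$.

Say that trial $i$ *succeeds* if, for each $a$, some $s\in[t_i,t_i+W)$ has $\xi_{a,s}=jW$. The outcome is $\mathcal F_{t_{i+1}}$-measurable. Given $\mathcal F_{t_i}$, success has probability
$$\bigl(1-(1-j^{-3}W^{-1})^W\bigr)^d\ge(2j^3)^{-d}.$$
Hence the first $j^{4d}$ trials all fail with probability at most $\exp(-(j/2)^d)$. We show that on $\Omega$ they all fail once $j$ exceeds a deterministic bound. Letting $j\to\infty$ then gives $\Pr(\Omega)=0$.

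*A success is impossible on $\Omega$.* Suppose that trial $i<j^{4d}$ succeeds, and put $t=t_i$ and $n=t+jW$. On $\Omega$, induction gives $t+W\le W^{(D'+1)^i}$. Thus $\log\log n=O(j^{4d})=o(\log W)$, with deterministic constants, and $K:=K_n\le W^{1/3}$ for large $j$.

Consider the shells parsed after $t$ and contained in $\Lambda_n$. Their widths sum to at least $jW-K$. Call such a shell *early* if it meets $\Lambda_{t+W}$. Together the early shells advance $m$ by at most $W+K$, and their overlaps have total width at most $K^2$. So their widths sum to at most $W+K+K^2$. All other shells hold only zeros, because the success erases $\Lambda_n\setminus\Lambda_{t+W}$.

Put $c=\lceil2/(1-\phi)\rceil$. Since $t$ is a phase end, every phase under consideration starts at or after $t$. Such a phase, with $u$ early shells, has at most $c(u+1)$ shells inside $\Lambda_n$. Indeed, the number of blocks per shell does not decrease within a phase. After $c(u+1)$ shells, at least a $\phi$-fraction of the blocks, and at least two, would hold the zero word, so that $J\ge\phi$.

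Summing over the at most $K$ phases, we obtain
$$jW-K\le c\,(W+K+2K^2)\le4cW.$$
This is false for $j>4c+1$. ∎

## VII. Remarks

The examples correspond to two gaps in [1]. The proof of Proposition V.3 there chooses a positive parameter below a multiple of $h$, and so requires $h>0$. The final proof applies Lemma V.7 there, which concerns completed phases, to the phase still in progress. Our Theorem V.2 confirms the conclusion of [1] at the ends of phases when $h>0$. Theorem VI.1(b) shows that it can fail in between.

The threshold $\phi_t$ in (4) is allowed to rise above $\phi$ for the sake of zero entropy. Through (6), it keeps the verbatim cost within a constant multiple of the pointer cost, up to $o(n^d)$. We make no claim for the global rule when $h=0$, and none about rates of convergence.
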